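# A Short Proof of Exactness of the Absolute Value Penalty for Convex Interval-Valued Problems under Slater's Condition and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We simplify and correct Antczak's results on the absolute value penalty for nondifferentiable interval-valued optimization problems with inequality and equality constraints. Under his hypotheses, we give a short proof of exactness at each point, with the same multiplier threshold. His main statement, that one threshold makes the LU-optimal sets of the original and penalized problems equal, is false as printed, and we give counterexamples. We prove it, with an explicit threshold, when the objective and the inequality constraints are convex, the equality constraints are affine, Slater's condition holds, and the objective is bounded below on the feasible set. The proof rests on one convex combination and uses no multipliers, subgradients or scalarization. Without the lower bound, it shows that the two sets agree above an explicit level, which tends to $-\infty$ as the penalty parameter grows.

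**Keywords** Interval-valued optimization · Exact $l_1$ penalty function · LU-optimal solution · Slater's condition

**Mathematics Subject Classification** 49M30 · 90C25 · 90C29

## 1 Introduction

When the data of an optimization problem are known only within bounds, it is natural to let the objective take intervals as values. Wu [1] studied such problems through LU-optimality, which is Pareto optimality for the two endpoints of the objective.

Exact penalty functions go back to Eremin [2] and Zangwill [3]. They replace the constraints by a multiple of their violation, added to the objective, without changing the solutions. For scalar problems, thresholds in terms of Lagrange multipliers are classical; see Bertsekas [4], Han and Mangasarian [5], and the general theory of Dolgopolik [6]. For vector problems, White [7] observed that parts of the scalar penalty theory fail. Huang, Teo and Yang [8] related exactness to calmness, and Ye [9] proved equivalence of the original and penalized problems under Lipschitz and error bound conditions.

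Jayswal and Banerjee [10] applied the $l_1$ penalty to differentiable interval-valued problems. Antczak [11] treated the nondifferentiable convex case with equality constraints, and Khatri and Prasad [12] considered several interval-valued objectives. The main result of [11], its Corollary 3.2, asserts that the original and penalized problems have the same LU-optimal solutions for all large penalty parameters. Its proof uses the Karush-Kuhn-Tucker (KKT) conditions, the weighting method and Clarke's calculus.

That assertion cannot be proved as printed. Examples 3.2 and 3.3 below refute it, and they refute its converse half [11, Theorem 3.2] as well. We prove the following in its place.

- Under the hypotheses of [11], exactness holds at each point, with a threshold depending on the point (Corollary 3.1). The direct half keeps the hypotheses and threshold of [11, Theorem 3.1]. The converse half needs no convexity.
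- For convex problems with affine equality constraints and a Slater point, the two solution sets agree above an explicit level of the penalized objective (Theorem 3.2).
- If, in addition, the objective is bounded below on the feasible set, the two sets are equal for all parameters above an explicit threshold (Corollary 3.2). This is the corrected main theorem. Neither the lower bound nor Slater's condition can simply be omitted.

The proof of Theorem 3.1 is the classical Lagrangian argument, which is also that of [11], in condensed form. For Theorem 3.2 we move an infeasible point toward a Slater point. This device is Zangwill's [3] for scalar problems, and Robinson [13] used it for error bounds. Replacing an infeasible point by a better feasible one also underlies the penalty principles of Clarke [14, Proposition 2.4.3] and Ye [9]. Our observation is that a single such move improves both endpoints at once, and that the resulting inequality (6) gives both inclusions. No global Lipschitz constant or global error bound is needed.

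## 2 Preliminaries and the Interval-Valued Problem

For compact intervals $A=[a^L,a^U]$ and $B=[b^L,b^U]$, write $A\le_{LU}B$ if $a^L\le b^L$ and $a^U\le b^U$. Write $A<_{LU}B$ if, moreover, $A\ne B$.

**Definition 2.1** A point $\bar x\in X$ is an *LU-minimizer* of an interval-valued function $F=[F^L,F^U]$ on $X$ if no $x\in X$ satisfies $F(x)<_{LU}F(\bar x)$.

**Remark 2.1** If $\lambda^L,\lambda^U>0$, every minimizer of $\lambda^LF^L+\lambda^UF^U$ is an LU-minimizer of $F$, because a dominating point would have a strictly smaller weighted sum.

Let $S\subset\mathbb R^n$ be open and convex. Let $f^L\le f^U$, $g_1,\dots,g_m$ and $h_1,\dots,h_q$ be locally Lipschitz real functions on $S$, and put $h=(h_1,\dots,h_q)$. We consider the problem

$$(P)\qquad \min\ f(x)=[f^L(x),f^U(x)]\quad\text{s.t.}\quad x\in D=\{x\in S:\ g_i(x)\le0\ \ \forall i,\ \ h(x)=0\}.$$

Throughout, $D\neq\emptyset$. The set of LU-optimal solutions of $(P)$, that is, of LU-minimizers of $f$ on $D$, is denoted by $E$.

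The next two definitions serve to state the hypotheses of [11]. They play no part in Theorem 3.2 or Corollary 3.2. The symbol $\partial$ denotes Clarke's generalized gradient [14]. It is nonempty, satisfies $\partial(-\varphi)=-\partial\varphi$, and is the usual subdifferential for convex functions.

**Definition 2.2** A locally Lipschitz function $\varphi$ is *convex at* $\bar x$ on $S$ if

$$\varphi(x)-\varphi(\bar x)\ge\langle\xi,x-\bar x\rangle\qquad\text{for all }x\in S,\ \xi\in\partial\varphi(\bar x).\tag{1}$$

**Definition 2.3** A point $\bar x\in D$ is a *KKT point* if there are $\lambda^L,\lambda^U>0$ with $\lambda^L+\lambda^U=1$, numbers $\mu_i\ge0$ with $\mu_ig_i(\bar x)=0$, and real numbers $\vartheta_j$ such that

$$0\in\lambda^L\partial f^L(\bar x)+\lambda^U\partial f^U(\bar x)+\sum_i\mu_i\partial g_i(\bar x)+\sum_j\vartheta_j\partial h_j(\bar x).\tag{2}$$

The normal cone to $S$, which appears in [11], is $\{0\}$ because $S$ is open.

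## 3 Exactness of the $l_1$ Penalty for the Interval-Valued Problem

Write $a^+=\max\{a,0\}$. For $c\ge0$ and $x\in S$, put

$$p(x)=\sum_ig_i(x)^++\sum_j|h_j(x)|,\qquad P_c(x)=\big[f^L(x)+cp(x),\ f^U(x)+cp(x)\big].$$

Let $E_c$ be the set of LU-minimizers of $P_c=[P_c^L,P_c^U]$ on $S$. Note that $P_c=f$ on $D$ and that $p>0$ on $S\setminus D$.

We begin with exactness at a single point. The first result is [11, Theorem 3.1], which contains [11, Corollary 3.1].

**Theorem 3.1** *Let $\bar x$ be a KKT point with multipliers $\lambda,\mu,\vartheta$. Suppose that the following functions are convex at $\bar x$ on $S$: $f^L$, $f^U$, the $g_i$ with $g_i(\bar x)=0$, the $h_j$ with $\vartheta_j>0$, and the $-h_j$ with $\vartheta_j<0$. Then $\bar x\in E_c$ for every $c\ge\max_{i,j}\{\mu_i,|\vartheta_j|\}$.*

*Proof* Put $\varphi=\lambda^Lf^L+\lambda^Uf^U$, and choose subgradients that realize (2). Add the corresponding inequalities (1) with the weights $\lambda^L,\lambda^U,\mu_i,|\vartheta_j|$. The linear terms cancel, and $\mu_ig_i(\bar x)=h_j(\bar x)=0$. Hence, for all $x\in S$,

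$$\varphi(\bar x)\le\varphi(x)+\sum_i\mu_ig_i(x)+\sum_j\vartheta_jh_j(x)\le\varphi(x)+cp(x).$$

Since $p(\bar x)=0$, the point $\bar x$ minimizes $\varphi+cp=\lambda^LP_c^L+\lambda^UP_c^U$, and Remark 2.1 applies. ∎

The converse requires no convexity.

**Proposition 3.1** *(i) For every $c\ge 0$, we have $E_c\cap D\subset E$. (ii) A point $\bar x\in S\setminus D$ lies outside $E_c$ for all large $c$. Consequently, a point that lies in $E_c$ for arbitrarily large $c$ belongs to $E$.*

*Proof* Part (i) holds because $P_c=f$ on $D$. For (ii), fix $y\in D$. As soon as $cp(\bar x)>f^U(y)-f^L(\bar x)$, we have $P_c(y)=f(y)<_{LU}P_c(\bar x)$. ∎

**Corollary 3.1** *Suppose that the hypotheses of Theorem 3.1 hold at every point of $E$. Then each $\bar x\in S$ has a threshold $\bar c(\bar x)$ such that, for all $c\ge\bar c(\bar x)$, we have $\bar x\in E$ if and only if $\bar x\in E_c$.*

*Proof* Use Theorem 3.1 if $\bar x\in E$, Proposition 3.1(i) if $\bar x\in D\setminus E$, and Proposition 3.1(ii) if $\bar x\notin D$. ∎

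**Remark 3.1** The proof of [11, Theorem 3.2] asserts without argument that $E_{c_0}\subset E_c$ for $c\ge c_0$. If this is taken as a hypothesis, Proposition 3.1 gives that theorem. If, in addition, the hypotheses of Theorem 3.1 hold throughout $E$ with uniformly bounded multipliers, then [11, Corollary 3.2] follows too. Thus the results above contain what the argument of [11] establishes. The asserted inclusion itself is false in general, since it fails whenever $E_{c_0}$ contains an infeasible point.

We turn to thresholds that do not depend on the point, under the following assumption.

**(A)** *The functions $f^L,f^U,g_i$ are convex on $S$, the map $h$ is affine, and some $\hat x\in D$ satisfies $g_i(\hat x)<0$ for all $i$.*

Write $h(x)=H(x-\hat x)$, and fix a matrix $G$ with $HGH=H$, for instance the Moore-Penrose inverse of $H$. The compact set

$$Z=\{\hat x-\delta Gu:\ u\in\mathbb R^q,\ \|u\|_1\le1\}$$

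shrinks to $\hat x$ as $\delta\downarrow0$. By continuity, we can therefore fix $\delta>0$ and $K\in\mathbb R$ such that

$$Z\subset S,\qquad g_i\le-\delta\ \text{ on }Z\ \text{ for all }i,\qquad K=\max_Zf^U.\tag{3}$$

If there are only inequality constraints, one may take $Z=\{\hat x\}$, $\delta=\min_i|g_i(\hat x)|$ and $K=f^U(\hat x)$.

**Theorem 3.2** *Assume (A), let $c\ge0$, and put $\ell=K-c\delta$. If $\bar x\in S$ satisfies $P_c^L(\bar x)>\ell$, then $\bar x\in E$ if and only if $\bar x\in E_c$.*

*Proof* Given $x\in S\setminus D$, put $\rho=p(x)>0$ and

$$z=\hat x-\frac{\delta}{\rho}\,Gh(x),\qquad y=\frac{\delta x+\rho z}{\delta+\rho}.\tag{4}$$

Since $\|h(x)\|_1\le\rho$, we have $z\in Z$, and so $y\in S$. From $HGH=H$ we get $h(z)=-\delta h(x)/\rho$. Together with $g_i(x)\le\rho$ and (3), this gives

$$h(y)=\frac{\delta h(x)+\rho h(z)}{\delta+\rho}=0,\qquad g_i(y)\le\frac{\delta\rho-\rho\delta}{\delta+\rho}=0.\tag{5}$$

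Thus $y\in D$. By convexity and $f^L(z)\le f^U(z)\le K$,

$$f^k(y)\le\frac{\delta f^k(x)+\rho K}{\delta+\rho}=\frac{\delta P_c^k(x)+\rho\,\ell}{\delta+\rho},\qquad k=L,U.\tag{6}$$

Both endpoints of $P_c(\bar x)$ exceed $\ell$, so (6) yields

$$P_c(x)\le_{LU}P_c(\bar x)\quad\Longrightarrow\quad f(y)<_{LU}P_c(\bar x).\tag{7}$$

Let $\bar x\in E_c$. If $\bar x$ were infeasible, (7) with $x=\bar x$ would give $P_c(y)=f(y)<_{LU}P_c(\bar x)$, which is impossible. Hence $\bar x\in D$, and $\bar x\in E$ because $P_c=f$ on $D$.

Let $\bar x\in E$, and suppose that $P_c(x)<_{LU}P_c(\bar x)=f(\bar x)$ for some $x\in S$. Then $x\notin D$, since $\bar x\in E$. Now (7) gives a point $y\in D$ with $f(y)<_{LU}f(\bar x)$, a contradiction. Hence $\bar x\in E_c$. ∎

The main result follows.

**Corollary 3.2** *Assume (A), and suppose that $\alpha=\inf_Df^L>-\infty$. Then*

$$E_c=E\qquad\text{for every}\quad c>\frac{K-\alpha}{\delta}.$$

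*Proof* Here $\ell<\alpha$, so $P_c^L=f^L>\ell$ on $D$. If some $x\in S\setminus D$ had $P_c^L(x)\le\ell$, then (6) would give $y\in D$ with $f^L(y)\le\ell<\alpha$, which is impossible. Thus Theorem 3.2 applies at every point of $S$. ∎

**Remark 3.2** A convex function on $S$ has an affine minorant, so it is bounded below on bounded sets. Hence, under (A), Corollary 3.2 applies whenever $D$ is bounded. Moreover, since $P_c^L\ge f^L$, Theorem 3.2 shows that (A) alone gives $E\cap X=E_c\cap X$ for each bounded $X\subset S$ and all large $c$.

**Remark 3.3** Assumption (A) is global, whereas [11] assumes convexity at the point under study. If the convexity hypotheses of [11, Theorem 3.2] are imposed at every point of $S$, they give (A) as soon as there is a Slater point and each $h_j$ takes a negative value.

Indeed, these hypotheses make $f^L,f^U,g_i$ convex. They also require $h_j$ to be convex at the points where $h_j\ge0$, and $-h_j$ to be convex at the points where $h_j<0$. Since $S$ is connected and $D\neq\emptyset$, some zero $x_0$ of $h_j$ is a limit of points where $h_j<0$. The affine majorants touching $h_j$ at these points have bounded slopes, so a subsequence converges to an affine majorant touching $h_j$ at $x_0$. An affine minorant also touches $h_j$ at $x_0$. As $S$ is open, the two coincide, and $h_j$ is affine.

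In the remaining case, $h_j$ is convex and nonnegative, and Example 3.4 shows that uniform exactness can then fail.

Our first example illustrates Corollary 3.2 at a point that the KKT approach does not reach.

**Example 3.1** Let $S=\mathbb R$, $f(x)=[x^2,\ x^2+(x-1)^2]$ and $g(x)=4x-1$. Then $E=[0,1/4]$. With $\hat x=0$ we have $\delta=K=1$ and $\alpha=0$, so $E_c=E$ for all $c>1$. The point $0\in E$ is not a KKT point, because there $\mu=0$ and (2) reads $-2\lambda^U=0$.

The next example shows that the lower bound cannot be omitted.

**Example 3.2** Let $S=(0,\infty)^2$ and

$$f(s,t)=\big[-2\sqrt{st},\ s\big],\qquad g(s,t)=t-1.$$

Assumption (A) holds. For every $r>0$,

$$rf^L+f^U+r^2g=\big(\sqrt s-r\sqrt t\big)^2-r^2.\tag{8}$$

The gradient of the right-hand side vanishes at $(r^2,1)$. So this is a KKT point, with $(\lambda^L,\lambda^U)=(r,1)/(1+r)$ and $\mu=r^2/(1+r)$. It belongs to $E$ by Theorem 3.1 and Proposition 3.1(i). A point $(s,t)$ with $t<1$ is dominated by $(s,1)$. Therefore $E=(0,\infty)\times\{1\}$, and the KKT and convexity hypotheses of [11] hold at every point of $E$.

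Now fix any $c>0$, and choose $r>0$ with $r^2=c(1+r)$. By (8),

$$rP_c^L+P_c^U=rf^L+f^U+r^2g^+\ge-r^2,\tag{9}$$

with equality at $(2r^2,2)$. By Remark 2.1, this infeasible point lies in $E_c$. On the other hand, for large $u$,

$$P_c(u^2/4,\,9)=[-3u+8c,\ u^2/4+8c]<_{LU}[-2u,\ u^2]=P_c(u^2,1),$$

so $(u^2,1)\in E\setminus E_c$. Thus, for every $c>0$, neither of $E$ and $E_c$ contains the other.

The multipliers in Example 3.2 are unbounded on $E$. One might read [11, Corollary 3.2] as assuming a common bound for them, but the statement fails under that reading too.

**Example 3.3** Let $S=(0,\infty)^3$, keep $g=t-1$, and add to both endpoints of the objective of Example 3.2 the function

$$\psi(s,t,w)=\Big(1-t+\frac{((s-1)^+)^2}{w}\Big)^+.$$

It is convex, since $a^2/w$ is jointly convex and nondecreasing in $a\ge0$. Hence (A) holds.

A point with $t<1$ is dominated by raising $t$ to $1$. A point with $t=1$ and $s>1$ is dominated by increasing $w$. The remaining feasible points are $(r^2,1,w)$ with $0<r\le1$. At these points $\psi$ takes its minimum value $0$, so $0\in\partial\psi$. They are therefore KKT points with the same multipliers as before, and they form $E$. In particular, $\mu=r^2/(1+r)\le1/2$ throughout $E$.

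Nevertheless, fix any $c>0$ and choose $r>0$ with $r^2=c(1+r)$. Since $\psi\ge0$, the bound $rP_c^L+P_c^U\ge-r^2$ from (9) persists. It is attained at $(2r^2,2,w)$ for large $w$, because $\psi$ vanishes there. So $E_c$ contains an infeasible point for every $c>0$.

Finally, Slater's condition cannot be replaced by the KKT conditions, even when $D$ is compact.

**Example 3.4** Let $S=\mathbb R$ and $f(x)=[x,\ 1+|x|]$, with the single constraint $x^2\le0$, or alternatively $x^2=0$. Then $D=E=\{0\}$, and $0$ is a KKT point with $\lambda^L=\lambda^U=1/2$ and zero constraint multiplier. For every $c>0$, the infeasible point $-1/(2c)$ is the unique minimizer of $P_c^L(x)=x+cx^2$. It therefore belongs to $E_c$.

## 4 Conclusions

Under the hypotheses of [11], the absolute value penalty is exact at each point, but a threshold common to all points need not exist. For convex problems with affine equality constraints and a Slater point, the convex combination (4) shows that the two LU-optimal sets agree wherever $P_c^L>K-c\delta$. If the objective is also bounded below on the feasible set, the sets are equal for all $c>(K-\inf_Df^L)/\delta$.

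The lower bound is sufficient but not necessary, as any unconstrained problem with an unbounded objective shows. We have not characterized the problems with unbounded objectives that admit a common threshold.
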